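# Bounding Probability Distributions in Monotone Polytrees: How Many Table Entries Must Be Read

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wellman showed that qualitative signs turn state-space abstraction into a source of guaranteed bounds on distributions. We determine the cost of such guarantees in polytrees where every arc has a decisive sign, nodes have at most $q$ parents for a fixed $q$, and every parent of an observed node is observed. For $n$ nodes and $\varepsilon$ below a constant depending on $q$, certifying bounds of width $\varepsilon$ takes $\Theta(n^{2+q/2}/\varepsilon^{q+1})$ entries of the cumulative tables, in the worst case over networks and state-space sizes. The lower bound applies to every algorithm that never errs. A deterministic algorithm attains it within a factor logarithmic in the number of states. On chains the count is $\Theta(n^{5/2}/\varepsilon^2)$, while the full abstract tables of the dominance policy need $\Theta(n^3/\varepsilon^2)$ entries. We also determine the worst-case count for each individual graph in this class, up to factors polylogarithmic in $n$.

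## 1 Introduction

When the variables of a Bayesian network have many states, merely reading the conditional probability tables can be too expensive. Stochastic simulation reads few entries, but its error bounds hold only with high probability. Qualitative knowledge offers an alternative. If a variable is known to increase stochastically with its parents, every entry we read constrains the entries we skip.

Liu and Wellman (1998) built an anytime algorithm on this observation. Their *dominance policy* merges neighboring states and gives each superstate an extreme conditional distribution. The resulting bounds on a cumulative distribution function (CDF) tighten as superstates are split. Their paper does not say how much work a given width requires, or whether another use of the same signs could do better.

We answer both questions for polytrees with decisive signs, bounded in-degree, and evidence closed under taking parents. Consider a chain of $n$ nodes. The familiar analysis of rounding allows an error of about $\varepsilon/n$ at each node. This gives $O(n/\varepsilon)$ superstates per node and $O(n^3/\varepsilon^2)$ table entries. We show that for small $\varepsilon$ no choice of superstates does better in the worst case. Nevertheless, $O(n^{5/2}/\varepsilon^2)$ entries suffice if the parent's states are aggregated differently for each quantile of the child. No method with guaranteed bounds can improve on that count.

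The next section defines the problem. Section 3 presents the algorithm, and Section 4 proves the limits on arbitrary algorithms and on the dominance policy. Section 5 gives applications, and Section 6 compares the results with earlier work.

## 2 Background

### 2.1 Qualitative relationships

Each variable has at most $m\ge2$ linearly ordered states. An *entry* of the table of $Y$ is a number
$$F_Y(y\mid x_1,\dots,x_j)=\Pr(Y\le y\mid x_1,\dots,x_j),$$
where the $x_i$ are states of the parents. A parent influences $Y$ *positively* if every entry is nonincreasing in that parent's state, and *negatively* if every entry is nondecreasing (Wellman 1990). These are the *decisive* signs.

Take a polytree with decisive signs and an unobserved target $Z$, and assume that every parent of an observed node is observed. We substitute the evidence into the tables and delete the observed nodes. We then keep only $Z$ and its remaining ancestors. Every node except $Z$ now has exactly one child. Working back from $Z$, we reverse state orders where needed to make every arc positive.

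**Definition 1** *A* tree *is a directed acyclic graph in which every node except $Z$ has exactly one child. A* monotone network *is a Bayesian network on a tree with all arcs positive. The* subtree *of a node consists of that node and its ancestors.*

Throughout, the tree has $n\ge2$ nodes, each with at most $q$ parents. Constants, including those in asymptotic notation, depend only on $q$.

We can generate each node by applying its conditional quantile function to an independent uniform variable. This makes $Z$ a nondecreasing function of any nodes with disjoint subtrees, once the other uniform variables are fixed.

### 2.2 Bounds and certificates

An algorithm knows the graph, the signs, and the state spaces. It learns the tables by reading entries.

**Definition 2** *An $\varepsilon$-bracket is a pair of CDFs with $\underline F\le F_Z\le\overline F$ and $\overline F-\underline F\le\varepsilon$ at every state. A set of entries is an $\varepsilon$-certificate if one $\varepsilon$-bracket is valid for all monotone networks with the given graph, state spaces, and values of those entries.*

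Let $\mathrm{Cert}(G,\varepsilon)$ be the worst-case size of a smallest $\varepsilon$-certificate, over all monotone networks on $G$ with finite state spaces. An algorithm that returns a valid $\varepsilon$-bracket on every run must read a certificate, even if it is randomized.

### 2.3 Segments

Put a node in *class* $\ell$ if its subtree has more than $n2^{-\ell-1}$ and at most $n2^{-\ell}$ nodes. Here $0\le\ell<L=\lfloor\log_2n\rfloor+1$. A node has at most one parent in its own class. Each class therefore splits into maximal directed paths, which we call *segments*.

The last nodes of the segments in one class have disjoint subtrees. Hence class $\ell$ has fewer than $2^{\ell+1}$ segments, each with at most $n2^{-\ell}$ nodes.

For a directed path $P$, let $t_j(P)$ count its nodes that have exactly $j$ parents in $G$. Define
$$S_j=\sum_{\text{segments }P}t_j(P)^{(j+4)/(j+3)},\qquad \Phi(G,\varepsilon)=\sum_{j=1}^q\frac{S_j^{(j+3)/2}}{\varepsilon^{j+1}}.$$

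## 3 Bounding probability distributions

Consider one positive arc $X\to Y$. As we verify below, $F_Y(y)=\mathbb E\,F_X(\xi)$ for a random state $\xi$ determined by $y$ and the table. Suppose an upper bound $\overline F_X$ has error at most $\lambda h(\overline F_X)$, where $h$ is concave. Then $Y$ inherits an error of at most $\lambda\,\mathbb Eh(V)$, with $V=\overline F_X(\xi)$.

If $V$ is concentrated, we can estimate its mean from few entries. If $V$ is dispersed, then $\mathbb Eh(V)$ is appreciably smaller than $h(\mathbb EV)$, and the difference pays for a coarse estimate. The following theorem rests on this tradeoff.

**Theorem 1** *Let $0<\varepsilon\le1$ and*
$$\Psi=\min\left\{n^{2+q/2}\varepsilon^{-(q+1)},\;L^{2q+2}\,\Phi(G,\varepsilon)\right\}.$$
*A deterministic algorithm computes an $\varepsilon$-bracket for every monotone network on $G$ by reading $O(\Psi\log m)$ entries. Among them are $O(\Psi)$ entries that form an $\varepsilon$-certificate.*

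It suffices to compute an upper bound with error at most $\varepsilon/2$, since reversing all state orders then gives the lower bound. We treat one node first and then assemble the tree.

### 3.1 Bounding a single node

Let $Y$ have parents $X_1,\dots,X_j$ with computed CDFs $\overline F_1,\dots,\overline F_j$. We call $X_1$ the *main* parent and the others *side* parents. A node without parents is analyzed by giving it a dummy parent with one state. In this section, states are numbered from 1 and CDFs vanish at 0.

Let $Q_i(a)=\min\{x\ge1:\overline F_i(x)\ge a\}$, and put
$$D_y(a_1,\dots,a_j)=F_Y\big(y\mid Q_1(a_1),\dots,Q_j(a_j)\big),\qquad \mu(y)=\int_{[0,1]^j}D_y .$$
The function $D_y$ is nonincreasing in each coordinate. Its integral $\mu$ is the CDF of $Y$ when the parents independently follow their computed CDFs.

The procedure has parameters $0<\delta\le\eta\le\sqrt\tau\le1$. Define
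$$h(v)=\sqrt{v(1-v)+\tau},\qquad N=\lceil(\eta\delta)^{-1/2}\rceil .$$
On $[0,1]$ we have $h\ge\sqrt\tau$ and $|h'|\le1/(2\sqrt\tau)$.

For a *level* $p\in[0,1]$, we divide $[0,1]^j$ into boxes as follows.

- Each side coordinate is cut into $2N$ consecutive intervals, with lengths $w_i$ proportional to $\min(i,2N+1-i)^2$.
- The main coordinate is cut at those points $p\pm d_i$ that lie in $[0,1]$, where
$$d_0=0,\qquad d_{i+1}=d_i+\eta d_i^2/h(p)+\delta h(p).$$

The main coordinate has $O(N)$ intervals. To see this, let $d^*=h(p)\sqrt{\delta/\eta}\ge1/N$. The sequence reaches $d^*$ within $N$ steps. At most $1+2^{-k}N$ of its terms lie in $[2^kd^*,2^{k+1}d^*)$, and only $k\le\log_2N$ matters.

Let $U_p(y)$ be the sum, over boxes, of the volume times the value of $D_y$ at the lowest corner. It is nondecreasing in $y$ and satisfies $\mu(y)\le U_p(y)\le1$. Evaluating it takes $O(N^j)$ entries, or one entry if $Y$ has no parents.

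To analyze $U_p(y)$, fix $y$ and write $s=(a_2,\dots,a_j)$. For $u\in(0,1]$, let $\xi(s,u)$ be the largest state $x$ such that
$$F_Y\big(y\mid x,Q_2(a_2),\dots,Q_j(a_j)\big)\ge u,$$
or 0 if there is none. By monotonicity, this inequality holds exactly for $x\le\xi$.

Take $s$ and $u$ uniform and independent. If $X_1$ has CDF $H$ and the side parents have their computed CDFs, then $Y$ has CDF
$$H_Y(y)=\mathbb E\,H(\xi). \tag{1}$$
In particular, $V=\overline F_1(\xi)$ has mean $\mu(y)$.

**Lemma 1** *There is a constant $C_0\ge1$ such that, with $\Delta=\mathbb E(V-p)^2$,*
$$U_p(y)\le\mu(y)+C_0\big(\eta\Delta/h(p)+\delta h(p)\big).$$

*Proof.* Write $h$ for $h(p)$, and fix $(s,u)$. If the left endpoint $a$ of a main interval satisfies $D_y(a,s)\ge u$, then $a\le V(s,u)$. An interval containing $V$ has length at most $\eta(V-p)^2/h+\delta h$. So the intervals whose left endpoints satisfy this condition have total length at most
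$$\psi(V)=V+\eta(V-p)^2/h+\delta h.$$

Let $\theta$ map each side interval affinely onto the preceding one, and map the first interval to 0. Then $\theta(a)$ is at most the left endpoint of the interval containing $a$. Applying $\theta$ coordinatewise gives
$$U_p(y)\le\mathbb E\,\psi\big(V(\theta(s),u)\big).$$

For uniform $a$, the law of $\theta(a)$ has an atom of mass $w_1=O(N^{-3})$. The rest has density $\rho_1=w_{i+1}/w_i$ on interval $i$, where $w_{2N+1}=0$. We have $0\le\rho_1\le4$. The normalizing sum of the lengths is at least $2N^3/3$, and $((k\pm1)^2-k^2)^2/k^2\le9$ for $k\ge1$. Thus
$$\int(\rho_1-1)^2=\sum_i\frac{(w_{i+1}-w_i)^2}{w_i}\le\frac{27}{N^2}.$$

The law of $\theta(s)$ consequently consists of a singular part of mass $O(N^{-3})$ and a product density $\rho\le4^{j-1}$. Telescoping the product gives $\|\rho-1\|_2=O(1/N)$. Since $\eta/h\le1$,
$$U_p(y)-p\le\mathbb E[(V-p)\rho]+4^{j-1}\eta\Delta/h+\delta h+O(N^{-3}).$$
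By Cauchy–Schwarz, the first term is at most $\mu(y)-p+O(\sqrt\Delta/N)$. Finally,
$$\sqrt\Delta/N\le\sqrt{\eta\Delta\delta}\le\tfrac12(\eta\Delta/h+\delta h),\qquad N^{-3}\le\eta\delta\le\delta h.\qquad\square$$

We use the levels $p_0=0$ and $p_{i+1}=\min\{1,p_i+\delta h(p_i)\}$, stopping at 1. For $v\in[p_i,p_{i+1}]$,
$$|h(v)-h(p_i)|\le\frac{\delta h(p_i)}{2\sqrt\tau}\le\frac{h(p_i)}2. \tag{2}$$
Each step except possibly the last contributes at least $2\delta/3$ to $\int_0^1dv/h(v)\le\pi$. So there are $O(1/\delta)$ levels. The output of the procedure is
$$\overline F_Y(y)=\min\{p_i:U_{p_i}(y)\le p_i\}.$$
This is a CDF, and $\overline F_Y\ge\mu$.

To compute it, we find for each level, by binary search, the largest state $y_i$ with $U_{p_i}(y_i)\le p_i$, if one exists. We *retain* the entries in the sums $U_{p_i}(y_i)$. They prove $\overline F_Y\ge\mu$ for every monotone table that agrees with them. Their number is
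$$O\big(\delta^{-1}(\eta\delta)^{-j/2}\big), \tag{3}$$
also when $j=0$. The search reads $O(\log m)$ times this many.

**Lemma 2** *Let $C_1=4C_0+3$. Assume that $C_1\eta\le\lambda\le\sqrt\tau$ and that a CDF $H$ satisfies $0\le\overline F_1-H\le\lambda h(\overline F_1)$. Then*
$$0\le\overline F_Y-H_Y\le(\lambda+C_1\delta)\,h(\overline F_Y).$$

Thus only the smaller parameter $\delta$ accumulates from node to node.

*Proof.* By (1), $H_Y\le\mu\le\overline F_Y$. The other inequality is immediate if $\overline F_Y(y)=0$. Otherwise let $p'=\overline F_Y(y)$, let $p$ be the preceding level, and write $h=h(p)$. Since $U_p(y)>p$, Lemma 1 gives
$$\mu(y)-p\ge-C_0(\eta\Delta/h+\delta h). \tag{4}$$
For every $v\in[0,1]$,
$$h(v)\le\frac{h(v)^2+h^2}{2h}=h+\frac{(1-2p)(v-p)-(v-p)^2}{2h}.$$
Hence (1) implies
$$H_Y(y)\ge\mathbb E[V-\lambda h(V)]\ge p-\lambda h+(\mu(y)-p)\Big(1-\frac{\lambda(1-2p)}{2h}\Big)+\frac{\lambda\Delta}{2h}.$$
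The factor in large parentheses lies in $[0,2]$. By (4) and $\lambda\ge4C_0\eta$, the terms involving $\Delta$ have a nonnegative sum. We are left with
$$H_Y(y)\ge p-\lambda h-2C_0\delta h.$$
Now $p'-p\le\delta h$. Also, (2) gives $\lambda h\le\lambda h(p')+\delta h/2$ and $h\le2h(p')$. Therefore
$$p'-H_Y(y)\le\lambda h(p')+(2C_0+\tfrac32)\delta h\le(\lambda+C_1\delta)h(p').\qquad\square$$

### 3.2 Bounding multiple nodes

Errors of this form in independent branches combine nearly in Euclidean norm.

**Lemma 3** *Let $\lambda_1,\dots,\lambda_r>0$ with $\Lambda^2=\sum_i\lambda_i^2\le1$. Let $h_i$ be the function $h$ with $\tau_i=\lambda_i^2/\Lambda^2$. Assume that CDFs $H_i,\overline F_i$ satisfy $0\le\overline F_i-H_i\le\lambda_ih_i(\overline F_i)$.*

*Let $f$ be a nonincreasing $[0,1]$-valued function of $r$ independent variables. Changing their CDFs from $H_i$ to $\overline F_i$ increases $\mathbb Ef$ by an amount between 0 and $(6+\ln r)\Lambda$.*

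*Proof.* Interpolate with $F_i=(1-\alpha)H_i+\alpha\overline F_i$. Since $\lambda_i\le\sqrt{\tau_i}$, the bound on $h_i'$ gives $h_i(\overline F_i)\le2h_i(F_i)$.

Let $f_i(x)$ be the expectation of $f$ with its $i$th argument fixed at $x$, and let $\sigma_i^2$ be the variance of $f_i(X_i)$. The variables $f_i(X_i)-\mathbb Ef$ are projections of $f-\mathbb Ef$ on mutually orthogonal subspaces. Hence $\sum_i\sigma_i^2\le\operatorname{Var}f\le1/4$. Summation by parts gives
$$\frac{d}{d\alpha}\mathbb Ef=\sum_i\sum_x(\overline F_i-H_i)(x)\,\big(f_i(x)-f_i(x+1)\big)\ge0,$$
where $x$ ranges over all states but the last.

For $t$ strictly between $f_i(x+1)$ and $f_i(x)$, the variable $f_i(X_i)$ is above $t$ with probability $F_i(x)$ and below it otherwise. By Chebyshev's inequality,
$$\sqrt{F_i(x)(1-F_i(x))}\le\min\{1,\sigma_i/|t-\mathbb Ef|\}.$$
Splitting at $|t-\mathbb Ef|=r^{-1/2}$ shows that the right side has integral at most $2/\sqrt r+\sigma_i\ln r$ over $[0,1]$. Since $h_i(v)\le\sqrt{\tau_i}+\sqrt{v(1-v)}$, Cauchy–Schwarz yields
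$$\frac{d}{d\alpha}\mathbb Ef\le2\sum_i\lambda_i\Big(\sqrt{\tau_i}+\frac2{\sqrt r}+\sigma_i\ln r\Big)\le(6+\ln r)\Lambda.\qquad\square$$

*Proof of Theorem 1.* We will choose $\eta_{P,j}>0$ for each segment $P$ and each $j$ with $t_j(P)>0$. Put
$$\lambda_P=2C_1\sum_j\eta_{P,j},\qquad\Lambda_\ell^2=\sum_{P\text{ in class }\ell}\lambda_P^2 .$$
Our choices will ensure $\Lambda_\ell\le1$.

Process the nodes with parents before children. A node with $j$ parents, on a segment $P$ of class $\ell$, uses
$$\eta=\eta_{P,j},\qquad\delta=\eta/t_j(P),\qquad\tau=\lambda_P^2/\Lambda_\ell^2.$$
Its main parent is its predecessor on $P$, or any parent if it is first on $P$. By induction, the retained entries certify that every computed CDF is an upper bound.

*Error.* Let $H_P$ be the CDF of the last node of $P$ when all parents outside $P$ independently follow their computed CDFs. Apply Lemma 2 along $P$, starting with $H=\overline F_1$ and $\lambda=\lambda_P/2$. The increments $C_1\delta$ sum to $\lambda_P/2$, and $\lambda_P\le\sqrt\tau$, so the hypotheses hold throughout. At the last node,
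$$0\le\overline F-H_P\le\lambda_Ph(\overline F).$$

Define a network $\mathcal B_\ell$ by keeping the nodes of class below $\ell$ and making their other parents independent roots with the computed CDFs. For $\ell=0$, take just $Z$ with CDF $\overline F_Z$. The network $\mathcal B_L$ is the original one.

As far as $Z$ is concerned, passing from $\mathcal B_{\ell+1}$ to $\mathcal B_\ell$ only changes the CDFs of the last nodes of the class-$\ell$ segments, from $H_P$ to $\overline F$. These nodes are independent, and the conditional probability of $Z\le z$ is nonincreasing in them. Lemma 3 gives
$$0\le\overline F_Z-F_Z\le\sum_\ell(\ell+7)\Lambda_\ell. \tag{5}$$

*Cost.* By (3), a node with $j$ parents on $P$ retains $O\big(t_j(P)^{1+j/2}\eta_{P,j}^{-(j+1)}\big)$ entries. We use the cheaper of two parameter choices. In both, the constant $c>0$ is small enough to make (5) at most $\varepsilon/2$, which also ensures $\Lambda_\ell\le1$.

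For the first choice, take $\eta_{P,j}=c\varepsilon2^{-\beta\ell}$ in class $\ell$, with $\beta=\frac12+\frac1{4q+4}$. Then $\Lambda_\ell=O(c\varepsilon2^{-\ell/(4q+4)})$, so (5) is $O(c\varepsilon)$. Using $t_j(P)\le n2^{-\ell}$, a node of class $\ell$ retains
$$O\big(n^{1+q/2}\varepsilon^{-(q+1)}2^{-\ell/4}\big)$$
entries. The total is $O(n^{2+q/2}\varepsilon^{-(q+1)})$.

For the second choice, take
$$\eta_{P,j}=\frac{c\varepsilon}{L^2}\Big(\frac{t_j(P)^{(j+4)/(j+3)}}{S_j}\Big)^{1/2}.$$
Then $\Lambda_\ell=O(c\varepsilon/L^2)$, and (5) is again $O(c\varepsilon)$. The nodes with $j$ parents together retain $O\big((L^2/\varepsilon)^{j+1}S_j^{(j+3)/2}\big)$ entries. The term $j=0$ is absorbed by the others, because $S_0\le n$ and $\sum_{j\ge1}S_j\ge(n-1)/q$. The total is $O(L^{2q+2}\Phi)$. $\square$

## 4 Limits on guaranteed bounds

Consider a random walk with $T$ steps, each uniform on $b$ integers. Its spread is about $b\sqrt T$. Adding one to every step moves the final CDF by about $\sqrt T/b$, which is $\varepsilon$ when $b\approx\sqrt T/\varepsilon$.

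This addition can be made separately for each combination of time, position, and step, without violating monotonicity. There are about $T\cdot b\sqrt T\cdot b$ likely combinations, and one entry rules out only one of them. To turn this into a proof, we must show that the altered walk cannot concentrate on the combinations that were read.

In this section, $0<\varepsilon\le\varepsilon_q=1/(4800\sqrt q)$.

**Theorem 2** *Let $1\le j\le q$. Let $(P_i)$ be a nonempty family of directed paths in $G$ whose last nodes have disjoint subtrees, with $T_i=t_j(P_i)\ge1$. There is a monotone network on $G$, with $O(n^2/\varepsilon)$ states per node, in which every $\varepsilon$-certificate has size*
$$\Omega\Big(\Big(\sum_iT_i^{(j+4)/(j+3)}\Big)^{(j+3)/2}\varepsilon^{-(j+1)}\Big).$$

### 4.1 Random-walk networks

Define
$$g_i=\lceil T_i^{1/(j+3)}\rceil,\qquad S=\sum_ig_iT_i,\qquad B=\frac{\sqrt S}{300\sqrt q\,\varepsilon}\ge16\sqrt S .$$
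Let $b_i$ be the least even integer at least $B/\sqrt{g_i}$, and let $M_i=\lceil b_i\sqrt{T_i}\rceil$. Then
$$16\sqrt{T_i}\le b_i\le2B/\sqrt{g_i},\qquad M_i\le2b_i\sqrt{T_i}.$$

We describe one path and drop its index. Its nodes with $j$ parents, in order $X_1,\dots,X_T$, are *active*. One parent $X_0$ of $X_1$ is uniform on $\{0,\dots,M-1\}$. Inactive path nodes after $X_1$ copy their predecessors, so one parent of $X_t$ always carries the value of $X_{t-1}$. The other $j-1$ parents of $X_t$, its side parents, are uniform on $\{0,\dots,b-1\}$. All these uniform nodes ignore their own parents. Given parent values $x,r_1,\dots,r_{j-1}$, the active node takes the value
$$x+r_1+\dots+r_{j-1}+u,\qquad u\text{ uniform on }\{0,\dots,b-1\}. \tag{6}$$

Nodes below the paths add up the path outputs with weights $g_i$, so that $Z=\sum_ig_iX^{(i)}_{T_i}$. If $Z$ itself ends the only path, we just multiply its state labels by $g_1$. All remaining nodes are constant.

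Each state space runs from 0 to the largest value the node's rule can produce from its parents' states, with one extra state at active nodes. This requires $O(BS)$ states, which is $O(n^2/\varepsilon)$ because $S\le2n^{5/4}$. The network is monotone.

A *cell* of an active node is a tuple $(x,r_1,\dots,r_{j-1},u)$. A *raised network* adds 1 to (6) on an arbitrary set of cells. Every raised network is monotone: increasing a parent by one increases (6) by one and lowers the added amount by at most one.

We use primes for the raised network and generate both networks from the same uniform variables. Then $0\le Z'-Z\le S$. Write $X'_t=W_t+I_t$, where $W_t$ is the sum (6) in the raised network and $I_t\in\{0,1\}$.

**Lemma 4** *In every raised network, $\Pr(W_t=x)\le2/M$ for all $t$ and $x$. Consequently, each cell occurs with probability at most $4/(Mb^j)$.*

*Proof.* Let $\nu$ be uniform on $\{0,\dots,b-1\}$, and put $\nabla f(x)=f(x-1)-f(x)$. A draw from $\nu$ is $b/2$ times a fair bit, plus an independent uniform variable on $\{0,\dots,b/2-1\}$. In a sum of $k$ draws, condition on all these latter variables except one. The largest probability of a fair binomial variable with $k$ trials is at most $1/\sqrt k$. Hence $\|\nu^{*k}\|_\infty\le2/(b\sqrt k)$.

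Convolution preserves log-concavity of sequences with interval support, so $\nu^{*k}$ is unimodal. For the step distribution $\pi=\nu^{*j}$, we obtain
$$\|\nabla\pi^{*k}\|_1\le\|\nabla\nu^{*k}\|_1=2\|\nu^{*k}\|_\infty\le\frac4{b\sqrt k}.$$

Let $\omega_0$ be the mass function of $X_0$, let $\omega_t$ be that of $W_t$, and let $\iota_t(x)=\Pr(W_t=x,I_t=1)\le\omega_t(x)$. Then $X'_t$ has mass function $\omega_t+\nabla\iota_t$. The next step is independent of $X'_t$, so
$$\omega_t=\pi^{*t}*\omega_0+\sum_{k=1}^{t-1}(\nabla\pi^{*k})*\iota_{t-k}.$$
With $D=\max_t\|\omega_t\|_\infty$, this gives
$$D\le\frac1M+\frac{8\sqrt T}{b}D\le\frac1M+\frac D2 .$$
Thus $D\le2/M$, and each value of $X'_t$ has probability at most $4/M$. The other $j$ coordinates of a cell are independent and uniform. $\square$

**Lemma 5** *There is a fixed nondecreasing function $\varphi$ into $[0,1]$ with the following property. In every raised network with $\mathbb E(Z'-Z)\ge S/8$,*
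$$\max_z\big(F_Z(z)-F_{Z'}(z)\big)\ge\mathbb E\varphi(Z')-\mathbb E\varphi(Z)>\varepsilon .$$

*Proof.* We have
$$\operatorname{Var}Z\le\sum_ig_i^2\,\frac{M_i^2+jT_ib_i^2}{12}\le\frac{4+j}3B^2S\le2qB^2S.$$
Let $A=4B\sqrt{2qS}\ge S$. By Chebyshev's inequality, $\Pr(|Z-\mathbb EZ|>A)\le1/16$.

Let $\varphi$ rise linearly from 0 at $\mathbb EZ-A$ to 1 at $\mathbb EZ+2A$, and be constant elsewhere. When $|Z-\mathbb EZ|\le A$, both $Z$ and $Z'$ lie in the linear part. Hence
$$\mathbb E\varphi(Z')-\mathbb E\varphi(Z)\ge\frac{S/8-S/16}{3A}=\frac{300}{192\sqrt2}\,\varepsilon>\varepsilon .$$
The left side equals the average of $F_Z-F_{Z'}$ over the linear part. $\square$

### 4.2 Arbitrary algorithms

*Proof of Theorem 2.* Let $\mathcal C$ be a set of entries. An entry $F(y\mid x,r_1,\dots,r_{j-1})$ of an active node *protects* the cell with those parent values whose sum (6) equals $y$. There is at most one such cell, and raising any other cell leaves the entry unchanged.

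Raise all unprotected cells. The resulting monotone network agrees with the original on $\mathcal C$. Now $Z'-Z=\sum_ig_i\sum_tI^{(i)}_t$. By Lemma 4, each protected cell on $P_i$ contributes at most
$$\frac{4g_i}{M_ib_i^j}\le\frac{4g_i^{(j+3)/2}}{\sqrt{T_i}\,B^{j+1}}\le\frac{2^{(j+7)/2}}{B^{j+1}}$$
to $S-\mathbb E(Z'-Z)$.

If $\mathcal C$ is an $\varepsilon$-certificate, Lemma 5 forces $\mathbb E(Z'-Z)<S/8$. Therefore
$$|\mathcal C|=\Omega(SB^{j+1})=\Omega\big(S^{(j+3)/2}\varepsilon^{-(j+1)}\big).$$
Since $S\ge\sum_iT_i^{(j+4)/(j+3)}$, the theorem follows. $\square$

Allowing an algorithm to read point probabilities changes only the constant, since two entries determine a point probability. Asking for just one probability does not help either: we can append to $Z$ a binary target that is true with probability $\varphi(Z)$.

A *comb* has a path of $T=\lfloor(n-1)/q\rfloor$ nodes ending at $Z$, each with $q$ parents. Any leftover nodes form a chain above one parent of the first path node.

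**Corollary 1** *Let $0<\varepsilon\le\varepsilon_q$.*

1. *For $n>q$, the maximum of $\mathrm{Cert}(G,\varepsilon)$ over $n$-node trees with at most $q$ parents per node is $\Theta(n^{2+q/2}\varepsilon^{-(q+1)})$. The comb attains this order.*
2. *For every such tree, $\mathrm{Cert}(G,\varepsilon)$ lies between $\Omega(\Phi/L^{(q+3)/2})$ and $O(L^{2q+2}\Phi)$.*

*Proof.* Theorem 1 gives both upper bounds. For the first lower bound, apply Theorem 2 to the path of the comb with $j=q$. For the second, choose the index $j$ of the largest term of $\Phi$. Some class contributes at least $S_j/L$ to $S_j$. Apply Theorem 2 to its segments with $t_j(P)\ge1$. $\square$

**Example 1** *A chain needs $\Theta(n^{5/2}/\varepsilon^2)$ entries. With two parents per node, a comb needs $\Theta(n^3/\varepsilon^3)$. In a complete binary tree every segment is a single node, so the count is $n^{5/2}/\varepsilon^3$ up to factors polylogarithmic in $n$.*

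### 4.3 State-space abstraction

The dominance policy partitions state spaces into intervals, called superstates. To bound $F_Z$ from below in a monotone network, it replaces each conditional CDF by its minimum over the parents' superstates. Equivalently, every node hands its child the top state of its superstate.

We allow any nodes other than $Z$ to be abstracted, including nodes that share a child. The *size* of an abstract table is the product of the numbers of superstates of the node and its parents.

**Theorem 3** *Let $n\ge4q+1$ and $0<\varepsilon\le\varepsilon_q$. On the random-walk network of the comb, every choice of superstates for which the dominance policy gives an $\varepsilon$-bracket has total table size $\Omega(n^{(q+5)/2}\varepsilon^{-(q+1)})$.*

*Proof.* Fix the superstates used for the lower bound on $F_Z$. Raise a cell if its sum (6), or one of its side values, is not the top of its superstate. By induction on $t$, the value handed on by $X_t$ in the abstract network is at least $X'_t$. Thus the computed lower bound is at most $F_{Z'}$.

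Call step $t$ *coarse* if $X_t$ has at most $M/4$ superstates, or one of its side parents has at most $b/2$. At a coarse step, $\Pr(I_t=1)\ge1/2$. This follows from Lemma 4 in the first case and from uniformity in the second.

If at least $T/4$ steps are coarse, then $\mathbb E(Z'-Z)\ge S/8$, and Lemma 5 rules out an $\varepsilon$-bracket. Otherwise, at least $T/2-1$ indices $t\ge2$ have neither step $t-1$ nor step $t$ coarse. For each of them, the table of $X_t$ has size at least $(M/4)^2(b/2)^{q-1}$. The claim follows from $b=\Omega(\sqrt T/\varepsilon)$ and $M\ge b\sqrt T$. $\square$

The full abstract tables are therefore larger than an optimal certificate by a factor of $\Omega(\sqrt n)$. Theorem 3 makes no claim about compressed representations of those tables, although Theorem 2 still applies to them.

On chains, Theorem 3 is tight. Going down the chain, we can round each computed distribution to $O(n/\varepsilon)$ superstates while moving its CDF by at most $\varepsilon/(2n)$. By (1), later tables do not enlarge that error.

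## 5 Potential Applications

The algorithm can be used for anytime computation. We run it with $\varepsilon=1/2,1/4,\dots$ and intersect the brackets, which then tighten monotonically. The cost bounds form a geometric series, so Theorem 1 still holds up to a constant factor.

The lower bound also limits the elimination of decision alternatives under supermodular utility, one of the applications proposed by Liu and Wellman. In the network of Theorem 2, give a decision $d\in\{0,1\}$ the supermodular utility
$$u(d,z)=d\,(\varphi(z)-\kappa),\qquad\kappa=\mathbb E\varphi(Z)+\varepsilon .$$
The alternative $d=1$ is worse by exactly $\varepsilon$. Until the number of entries in Theorem 2 has been read, however, some consistent raised network makes it strictly better. No sound procedure can discard it sooner.

Finally, the arrival times along a fixed route in a stochastically consistent transportation network form a monotone chain (Wellman, Ford, & Larson 1995). With $n$ links and $m$ time values, $O(n^{5/2}\varepsilon^{-2}\log m)$ evaluations of link CDFs bound the on-time probability to within $\varepsilon$ for all deadlines at once.

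## 6 Related work

State-space abstraction for anytime inference is due to Wellman and Liu (1994), and the dominance policy to Liu and Wellman (1998). Each sum $U_p(y)$ applies their weakening operation. Our algorithm differs in letting the partition of the main parent depend on the level $p$.

Related rounding methods include sandwiching of monotone branching programs (Meka & Zuckerman 2013; Gopalan, Klivans, & Meka 2010), $K$-approximation sets (Halman *et al.* 2009), and trimming in task trees (Cohen, Shimony, & Weiss 2015). Their analyses add or multiply a separate allowance for each rounding. In our setting, that approach gives the $O(n^3/\varepsilon^2)$ count for chains. Gawrychowski, Markin, and Weimann (2018) accelerate knapsack counting with convolutions and depth-dependent accuracy. Their method concerns relative error for sums of independent variables, whereas our tables are arbitrary monotone kernels.

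The closest lower bound is that of Papageorgiou (1993). Deterministic integration of one bounded monotone function of $d$ variables takes $\Theta(\varepsilon^{-d})$ evaluations for fixed $d$. That result anticipates our exponent of $\varepsilon$, and altering unread cells is the standard argument for it. To our knowledge, the dependence on $n$ and on the graph is new, as is the algorithm that attains it.

Several tools are borrowed. Equation (1) is Siegmund's (1976) duality for stochastically monotone kernels. Segments are a form of heavy-path decomposition (Sleator & Tarjan 1983). Lemma 3 adapts the familiar square-root bound on the total influence of a monotone function (O'Donnell 2014). Charging errors to variance has a precedent in sampling bounds for Markov decision processes (Azar, Munos, & Kappen 2013). Here the errors being charged are deterministic and all have the same sign.

## 7 Summary

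For monotone networks on trees with fixed maximum in-degree $q$, and for $\varepsilon\le\varepsilon_q$, certifying bounds of width $\varepsilon$ takes $\Theta(n^{2+q/2}/\varepsilon^{q+1})$ entries in the worst case. A deterministic algorithm finds such a certificate with $O(\log m)$ times as many reads. The full tables of the dominance policy can be larger by a factor of $\Omega(\sqrt n)$. The algorithm does not cover multiply connected networks or evidence with unobserved parents, although the lower bounds apply to any larger class of problems that contains these trees.
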